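# Neural Policy Composition at Finite Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** GateNet is a recurrent circuit, proposed by Rossi, Centorrino, Bullo and Russo, that mixes primitive policies by minimizing a free energy. It was derived under a separation of its four time constants, $\tau_g\ll\tilde\tau_g\ll\tau_s\ll\tau$. We ask which time constants the circuit actually needs. We prove that, at temperature $\varepsilon$, it converges to the optimal mixture whenever $\tilde\tau_g+\varepsilon\tau\ge4(\tau_s+2\tau_g)$. This holds for any number of primitives, any task and any initial state. We then prove that the constant 4 is optimal: if $\tilde\tau_g<4\tau_s$, then at every sufficiently low temperature there are four primitives and a task for which the circuit can fail to settle. This happens even when the equilibrium is exponentially stable. A circuit that works at all temperatures must therefore have its gradient neurons at least four times *slower* than its softmax neurons, which reverses the proposed ordering. As $\tau_g/\tau_s\to0$, four is the exact threshold.

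## Introduction

A neural model of a computation is often built in two steps. One first finds a flow that solves the problem, and then assigns each operation in the flow to a layer of neurons. The second step adds a lag for every layer, and lags inside a feedback loop can destroy convergence.

Rossi et al. [1] follow this route for policy composition. They define gating weights through a free energy minimization (GateFrame), solve it with a softmax flow (GateFlow), and turn the flow into a six-layer circuit (GateNet) that contains the softmax network of [2]. They transfer convergence from the flow to the circuit by appeal to time-scale separation, without quantifying it.

The flow is a logit dynamics, or entropic fictitious play, and its convergence for convex objectives is well understood [3, 4, 5]. Much less applies to the circuit. Passivity results allow filtered payoffs but evaluate the softmax instantaneously [6]. Singular perturbation bounds [7] involve Lipschitz constants, which here depend on the primitives, the task and the initial state. The secant criterion [8] and contraction estimates for logit responses [9, 10] restrict the loop gain, which here is $1/\varepsilon$. For a related normalization circuit, [11] proves local stability at all time constants. To our knowledge, no condition on the time constants of GateNet was known to guarantee convergence.

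We give such a condition and show that its constant cannot be improved. The condition involves neither the primitives nor the task. This matters for a gate, whose time constants stay fixed while both of these change with the context.

## GateNet Set-up

An agent has $d$ actions and $n$ primitives. In the current context, the primitives are the columns of a matrix $\Pi\in\mathbb R^{d\times n}$ with positive entries and unit column sums. We call $\Pi$ the *library*. The *task* is a cost vector $c\in\mathbb R^d$. GateFrame selects the unique minimizer $w^\star$, over the probability simplex, of

$$(\Pi w)^\top(\ln(\Pi w)+c)+\varepsilon\,w^\top\ln w ,$$

where $\varepsilon>0$ and scalar functions act entrywise. GateNet [1, Eqs. 8–9] is the system

$$
\begin{aligned}
\tau_g\dot a&=-a+\Pi w, & \tau_s\dot m&=-m+\textstyle\sum_i e^{y_i},\\
\tau_g\dot b&=-b+\ln a, & \tau_s\dot r&=-r+y-\mathbb 1\ln m,\\
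\tilde\tau_g\dot y&=-\varepsilon y-\Pi^\top(b+c),\qquad & \tau\dot w&=-w+e^{r}.
\end{aligned}\tag{1}
$$

The left column computes the gradient and the right column computes the softmax. The variables $a,m,w$ are positive, and $b,y,r$ are real. The equilibrium equations reduce to $w=\operatorname{softmax}(-\varepsilon^{-1}\Pi^\top(\ln(\Pi w)+c))$, which is the optimality condition. Hence there is exactly one equilibrium, and its output is $w^\star$.

The four time constants are arbitrary positive numbers. We write

$$h=\tau_s+2\tau_g,\qquad T=\tilde\tau_g/\varepsilon,\qquad \theta=\tilde\tau_g+\varepsilon\tau=\varepsilon(T+\tau).$$

## Results

### One Inequality Guarantees Convergence for Every Library and Task

Theorem 1 in the Supplementary Information shows that every trajectory of GateNet converges to the equilibrium if

$$\tilde\tau_g+\varepsilon\tau\ \ge\ 4(\tau_s+2\tau_g).\tag{2}$$

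There are two simple ways to satisfy (2). One is a slow output layer, $\tau\ge4h/\varepsilon$. This justifies the hierarchy of [1] at each fixed temperature, with a separation that does not grow with the size of the library. The other is a slow gradient layer, $\tilde\tau_g\ge4h$. This choice works at all temperatures and leaves $\tau$ free.

### The Constant Four Is Optimal

Call a choice of time constants *universal* if all trajectories converge, for every library, task and temperature. Theorem 2 constructs persistent oscillations whenever $\tilde\tau_g<4\tau_s$. Together, the two theorems give

$$\tilde\tau_g\ge4\tau_s+8\tau_g\quad\Longrightarrow\quad\text{universal}\quad\Longrightarrow\quad\tilde\tau_g\ge4\tau_s.\tag{3}$$

The threshold is the critical damping condition for $\tilde\tau_g\tau_s\ddot x+\tilde\tau_g\dot x+x=0$. It is not a local stability threshold. For $h\le\tilde\tau_g<4\tau_s$, the equilibrium is exponentially stable for every library, task and temperature, and the oscillations coexist with it.

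### Two Time Constants Should Be Exchanged

By (3), no fixed choice with $\tilde\tau_g\le\tau_s$ is universal. Failure does not require an unusual library. Take

$$(\tau_g,\tilde\tau_g,\tau_s,\tau)=(10^{-3},10^{-2},10^{-1},1)$$

and $\varepsilon=0.01$, the temperature of the bandit study in [1]. With primitives $(0.9,0.1)$ and $(0.1,0.9)$ and zero cost, the equilibrium is unstable (Remark 1). After exchanging the values of $\tilde\tau_g$ and $\tau_s$, the circuit is universal. The experiments in [1] compute the weights with GateFlow and are not affected.

## Discussion

The gradient layer of GateNet need not be fast. It can serve as the integrator of the loop, and it makes the circuit convergent once it is slow enough to prevent overshoot. Three questions remain open.

*What is the exact boundary at a fixed temperature?* Eq. (3) determines the universal threshold up to the term $8\tau_g$. At a given $\varepsilon$, we prove only that (2) is sufficient and that, in the regime of Remark 1, it has the right order.

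*Can oscillations around a stable equilibrium be large?* In our construction the oscillating weights change by enormous factors, but they are all small compared with the weight of a background primitive.

*How long does convergence take?* It is eventually exponential, but our proof gives no uniform bound on the transient.

## Methods

### Why the Circuit Converges

We average over the limit set of a trajectory. The normalized activity $\sum_ie^{y_i}/m$ has mean one. Following it once around the loop gives a chain of inequalities that starts and ends at one. All of them are then equalities, which forces the circuit to be at rest.

The library disappears from the chain through Jensen's inequality. Condition (2) allows the lags to be undone by convolution with a *positive* kernel, so that Jensen's inequality applies again. Positivity of such kernels is a classical non-oscillation argument for delay equations [12]. Using integral inequalities for the blocks of a loop is in the spirit of multiplier theory [13].

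### Why Any Overshoot Can Be Exploited

We place three primitives in a ring of inhibition, as in the repressilator [14], and sustain the activity by rebound from inhibition, a known mechanism for neural rhythms [15]. Primitive 3 suppresses primitive 1 for a long time. When released, primitive 1 overshoots its resting level and switches off primitive 2. This frees primitive 3 until primitive 2 recovers, and the cycle repeats.

The overshoot is a fixed fraction of a depth that the library can make arbitrarily large, so any positive fraction suffices. Oscillations that coexist with a stable equilibrium are surveyed in [16].

---

# Supplementary Information

## 1 Background

We use three standard facts.

- **(F1)** A continuous flow on a nonempty compact metric space has an invariant probability measure (Krylov–Bogolyubov).
- **(F2)** If the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part, the initial states converging to that equilibrium form a null set. This follows from the center-stable manifold theorem [17].
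- **(F3)** Near an exponentially stable equilibrium of a smooth system, a sufficiently small initial error and additive disturbance, both of size $O(\delta)$, cause a deviation of size $O(\delta)$. The estimate is uniform for as long as the disturbance bound holds [18, Ch. 9].

### Signals and Averages

Let $\Omega$ be a compact invariant set of (1), and let $\langle\cdot\rangle$ denote the mean under an invariant probability measure on $\Omega$. A *signal* is a function on $\Omega$ that is continuous, together with all its derivatives along the flow. We write $f(t)$ for its value along an orbit.

For a probability density $\kappa$ on $[0,\infty)$, set $(\kappa*f)(t)=\int_0^\infty\kappa(s)f(t-s)\,ds$. Invariance and Jensen's inequality give

$$\langle\dot f\rangle=0,\qquad\langle\kappa*f\rangle=\langle f\rangle,\qquad\langle e^{\kappa*f}\rangle\le\langle e^f\rangle.\tag{4}$$

Let $L_\vartheta$ be convolution with $\vartheta^{-1}e^{-s/\vartheta}$. Then $L_\vartheta f$ is the only solution of $\vartheta\dot g=-g+f$ that is bounded on $\mathbb R$. Let $k$ be the kernel of $L_{\tau_g}^2L_{\tau_s}$. It has mean $h$ and Laplace transform

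$$\hat k(s)=(1+\tau_gs)^{-2}(1+\tau_ss)^{-1}.$$

## 2 Convergence of GateNet

All proofs are in Sec. 4. The first two lemmas do not require (2).

**Lemma 1 (Boundedness).** *Every solution of (1) exists for all $t\ge0$ and stays in a compact subset of the state space.*

To describe the linearization, define

$$\chi(s)=\frac{(1+\tau s)(\varepsilon+\tilde\tau_gs)}{\hat k(s)},\qquad M=\Pi^\top\operatorname{diag}(\Pi w^\star)^{-1}\Pi\operatorname{diag}(w^\star).$$

The matrix $M$ is row-stochastic, satisfies $w^{\star\top}M=w^{\star\top}$, and is similar to a positive semidefinite matrix. Its eigenvalues therefore lie in $[0,1]$.

**Lemma 2 (Linearization).** *A number $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of the Jacobian at the equilibrium if and only if*

$$\chi(s)+\frac{\tau_ss}{1+\tau_ss}=0,\tag{5}$$

*or $\chi(s)+\lambda=0$ for an eigenvalue $\lambda$ of $M$ restricted to $\{v:w^{\star\top}v=0\}$. If $\theta>h$, the equilibrium is exponentially stable.*

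**Remark 1 (Local instability).** The primitives $(1-p,p)$ and $(p,1-p)$ with $c=0$ give $\lambda=(1-2p)^2$. For the example in Results, $\chi+\lambda=0$ reads

$$(1+s)^2(1+s/10)(1+s/1000)^2=-64.$$

Along $s=i\omega$, $\omega\ge0$, the modulus and argument of the left side increase. It meets the negative real axis once, at some $\omega<\sqrt{21}$, with modulus below 25. By the Nyquist criterion, two roots have positive real part.

More generally, at $\tau_g=0$ the Routh–Hurwitz test gives instability when $\lambda\tau_s>\theta(1+\tau_s/\tau)(1+\tau_s/T)$. Hence, if $\tau_s\le\min\{\tau,T\}$ and $\theta<\tau_s/4$, some library with two primitives is unstable for all small $\tau_g$.

The next four lemmas supply the chain of inequalities. The first handles the layers $w$ and $y$, whatever their speeds.

**Lemma 3 (Two arbitrary lags).** *Let $f>0$ be a signal and $z=L_T\ln(L_\tau f)$. Then*

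$$\langle fe^{-(\tau+T)\dot z}\rangle\le\langle f\rangle,$$

*with equality only if $\dot z=0$ almost surely.*

**Lemma 4 (Positive inverse).** *If $\theta\ge4h$, there is a probability density $\rho$ on $[0,\infty)$ such that $e^{2t/\theta}\rho(t)$ is nondecreasing and*

$$\rho*(\theta\dot f+k*f)=f\quad\text{for every signal }f.$$

The remaining two lemmas handle the lag of the normalizing neuron $m$.

**Lemma 5 (A scalar inequality).** *Let $X,X'\ge-4$ be bounded random variables with the same law and mean zero. If $\mathbb E[X'\mid X]\ge\frac58X-\frac32$, then*

$$\mathbb E\big[(1+X/4)(e^{X'}-1)\big]\ge0.$$

**Lemma 6 (Lagged normalization).** *Let $\theta\ge4h$ and $p\ge4$. Every signal $\nu>0$ with $\langle\nu\rangle=1$ satisfies*

$$\langle\nu\,e^{p(\rho*\nu-1)}\rangle\ge1.$$

**Theorem 1 (Global convergence).** *Suppose $\tilde\tau_g+\varepsilon\tau\ge4(\tau_s+2\tau_g)$. Then, for all $d,n,\Pi$ and $c$, the equilibrium of (1) is locally exponentially stable and attracts every trajectory. In particular, $w(t)\to w^\star$.*

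## 3 Oscillations Below the Threshold

In this section the time constants are fixed and $\tilde\tau_g<4\tau_s$. Set

$$\alpha=\frac1{2\tau_s},\qquad\omega=\sqrt{\frac1{\tilde\tau_g\tau_s}-\alpha^2},\qquad\gamma=e^{-\alpha\pi/\omega}.$$

**Lemma 7 (Overshoot).** *Let $x\in C^2([0,\pi/\omega])$ satisfy $x(0)=-D<0$, $\dot x(0)\ge0$ and*

$$\tilde\tau_g\tau_s\ddot x(t)+\tilde\tau_g\dot x(t)+\max_{[0,t]}x\ \ge0.$$

*Then $\max x\ge\gamma D$.*

### The Library

Put $\Lambda=\varepsilon^{-1/2}$, $\eta=e^{-\Lambda}$ and $K=10/\gamma$, so that $T=\tilde\tau_g\Lambda^2$. We first take $\varepsilon$ small, and then take $\delta>0$ small depending on $\varepsilon$. Index actions (rows) and primitives (columns) by $0,1,2,3$, and let

$$
\Pi=\begin{pmatrix}
*&\delta&\delta&*\\
\delta\eta^{K}&*&\delta&\eta\\
\delta\eta^{-6}&\eta&*&\delta\\
\delta\eta^{-3}&\delta&\eta&\Lambda^{-3/2}
\end{pmatrix},\qquad
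\bar a=\begin{pmatrix}1\\ \delta\\ \delta\eta^{-6}\\ \delta\eta^{-3}\end{pmatrix},\qquad
\bar w=\begin{pmatrix}1\\ \delta\\ \delta\eta^{-5}\\ \delta\eta^{-2}\end{pmatrix}.
$$

Each $*$ completes its column to sum one. As $\delta\to0$, $\det\Pi\to(1-\eta)^2\Lambda^{-3/2}+\eta^3>0$. We may thus define the task $c$ by

$$\Pi^\top(\ln\bar a+c)=-\varepsilon\ln\bar w.$$

Adding a constant to $c$ only shifts $y$ and rescales $m$. Hence this task is realized in the model of [1] by a reference policy proportional to $e^{-c}$.

Rescale the variables entrywise:

$$P=\frac{\Pi w}{\bar a},\quad A=\frac a{\bar a},\quad B=b-\ln\bar a,\quad Y=y-\ln(m\bar w),\quad R=r-\ln\bar w,\quad W=\frac w{\bar w}.$$

They satisfy, exactly,

$$\tau_g\dot A=P-A,\qquad\tau_g\dot B=\ln A-B,\qquad\tau_s\dot R=Y-R,\qquad\tau\dot W=e^R-W.\tag{6}$$

We call $(a_0,b_0,y_0,m,r_0,w_0)$ the *background*, and $(1,0,0,1,0,1)$ its rest state. For the other variables, define a box $\mathcal B$ by the following ranges.

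| $i$ | $\ln A_i,\ B_i$ | $Y_i,\ R_i,\ \ln W_i$ |
|---|---|---|
| 1 | $[-K\Lambda-1,\ 2\Lambda^{3/2}]$ | $[-\Lambda^4,\ \Lambda^{3/2}]$ |
| 2 | $[-\varepsilon^2,\ 2\Lambda^{3/2}]$ | $[-\Lambda^4,\ 1]$ |
| 3 | $[-\varepsilon^2,\ 2\Lambda]$ | $[-3\Lambda^{3/2},\ 1]$ |

In this construction, $C$, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and depend only on the time constants. The constant in $O_\varepsilon(\delta)$ may also depend on $\varepsilon$.

**Lemma 8 (Reduction to a ring).** *Let $\varepsilon$ be small enough, suppose all roots of (5) have negative real part, and let $\delta$ be small enough. Start the background within $\delta$ of rest, and the other variables in the interior of $\mathcal B$ with $Y_1<1$. Then these variables stay in $\mathcal B$, and for all $t\ge0$*

$$
\begin{aligned}
\ln P_1&=\ln(\eta^K+W_1+\eta^{-1}W_3)+O(\varepsilon^3),\quad & T\dot Y_1&=-Y_1-\Lambda^2B_1+O(\varepsilon^2),\\
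\ln P_2&=\ln(1+\eta^{7}W_1)+O(\varepsilon^3), & T\dot Y_2&=-Y_2-\Lambda^2B_2+O(\varepsilon^2),\\
\ln P_3&=\ln(1+\eta^{-1}W_2)+O(\varepsilon^3), & T\dot Y_3&=-Y_3-\Lambda^{1/2}B_3+O(\varepsilon^2).
\end{aligned}\tag{7}
$$

**Theorem 2 (Optimality).** *Suppose $\tilde\tau_g<4\tau_s$, with $\tau_g$ and $\tau$ arbitrary. For every sufficiently small $\varepsilon$, there are a $4\times4$ library and a task such that:*

1. *a set of initial states of positive measure gives trajectories that do not converge;*
2. *if also $\tilde\tau_g\ge h$, the equilibrium is exponentially stable, yet on a nonempty open set of initial states*

$$\limsup_{t\to\infty}w_1(t)\ \ge\ e^{9/\sqrt\varepsilon}\,\liminf_{t\to\infty}w_1(t)\ >0.$$

## 4 Proving the Statements

### Proof of Lemma 1

We work on the maximal interval of existence. Here $C$ denotes constants that may depend on all the data and on the initial state. If $\vartheta\dot g=f-g$, two rules apply.

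- If $\dot f\le C$, then $\dot g\le C$, and hence $f\le g+C$. This follows from $\vartheta\ddot g=\dot f-\dot g$. The rule also applies to $-f,-g$.
- If $f,g>0$ and $\frac d{dt}\ln f\le C$, then $f\le Cg$, and hence $\frac d{dt}\ln g\le C$. This follows from $\frac d{dt}\ln(f/g)\le C-(f/g-1)/\vartheta$.

Let $\nu=\sum_ie^{y_i}/m$. From $\frac d{dt}\ln a\ge-1/\tau_g$ we obtain $\dot b\ge-C$, then $\dot y\le C$, and then $\nu\le C$. Since $\frac d{dt}\ln m\ge-1/\tau_s$, the derivative of $y-\mathbb 1\ln m$ is bounded above. Applying the rules to $r,w,a,b,-y$ in turn gives

$$y-\mathbb 1\ln m\le r+C,\quad e^r\le Cw,\quad\Pi w\le Ca,\quad\ln a\le b+C,\quad\varepsilon y\le-\Pi^\top b+C.$$

Because $\Pi$ has positive entries, these bounds combine into $\varepsilon y_i\le C-\ln\nu$. Whenever $\dot m\ge0$ we have $\nu\ge1$, and so $m\le\sum_ie^{y_i}\le C$. Thus $m$ is bounded above.

Now $y_i-\ln m\le\ln\nu\le C$ bounds $y,r,w,a,b$ above. The upper bound on $b$ bounds $y$ below. This in turn bounds $\ln m,r,\ln w,\ln a,b$ below. ∎

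### Proof of Lemma 2

For $\operatorname{Re}s\ge0$, an eigenvector is determined by its $y$-component $v$. Eliminating the other components leaves

$$\chi(s)v=-M\Big(v-\frac{w^{\star\top}v}{1+\tau_ss}\,\mathbb 1\Big).$$

If $w^{\star\top}v\ne0$, multiplying by $w^{\star\top}$ gives (5). Conversely, $v=\mathbb 1$ is a solution when (5) holds. If $w^{\star\top}v=0$, the equation reads $Mv=-\chi(s)v$. This proves the first claim.

Neither characteristic equation holds at $s=0$. For $s\ne0$, multiply them by $\hat k(s)/s$ to get

$$\frac\varepsilon s+\theta+\tau\tilde\tau_gs+E=0,\qquad E=\frac{\tau_s\hat k(s)}{1+\tau_ss}\quad\text{or}\quad E=\frac\lambda s-\lambda\frac{1-\hat k(s)}s.$$

On $\operatorname{Re}s\ge0$ we have $|\hat k(s)|\le1$ and $|1-\hat k(s)|\le h|s|$. So $\operatorname{Re}E\ge-h$, and there is no root when $\theta>h$. ∎

### Proof of Lemma 3

We have $L_\tau f=e^{z+T\dot z}$, and therefore $f=e^{z+T\dot z}(1+\tau\dot z+\tau T\ddot z)$. It follows that

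$$fe^{-(\tau+T)\dot z}+T\frac d{dt}e^{z-\tau\dot z}=e^{z-\tau\dot z}\big(1+(\tau+T)\dot z\big)\le e^{z+T\dot z}=L_\tau f.$$

The inequality is strict where $\dot z\ne0$. Take means and use (4). ∎

### Proof of Lemma 4

Let $\rho$ solve the linear Volterra equation

$$\theta\dot\rho(t)=-\int_0^tk(s)\rho(t-s)\,ds,\qquad\rho(0)=1/\theta.$$

Then $g(t)=e^{2t/\theta}\rho(t)$ satisfies

$$\theta\dot g(t)=2g(t)-\int_0^tk(s)e^{2s/\theta}g(t-s)\,ds.$$

For every finite $t$,

$$\int_0^tk(s)e^{2s/\theta}ds<\hat k(-2/\theta)\le(1-2h/\theta)^{-1}\le2.$$

We have $\dot g(0)>0$. Up to a first zero of $\dot g$, the function $g$ would be positive and increasing, which would force $\dot g>0$ at that zero. Hence $g$ increases for all time, and $\rho$ is positive and decreasing.

Integrating the equation gives $\int_0^\infty\rho=1-\theta\rho(\infty)$. This is finite, so $\rho(\infty)=0$ and $\int_0^\infty\rho=1$. Integration by parts now yields $\rho*(\theta\dot f)=f-\rho*k*f$. ∎

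### Proof of Lemma 5

Let $\phi(x)=e^x-1-x$, $\psi(x)=\min\{e^x-1,\,3.6\}$ and $x_0=\ln4.6$. For $x\le0$ and $s\in[0,1]$,

$$s|x|\le\phi(x)+s^2,\qquad\psi(x)^2\le2\phi(x).\tag{8}$$

Indeed, $\sup_{x\le0}(s|x|-\phi(x))=s+(1-s)\ln(1-s)\le s^2$. Also, $2\phi-\psi^2$ vanishes at $0$ and has derivative $-2\psi^2$ for $x\le0$.

Define two functions $g\ge0$ and $j$ as follows.

| | $x\le0$ | $0<x\le x_0$ | $x>x_0$ |
|---|---|---|---|
| $g(x)$ | $0.1\,\phi(x)$ | $\psi(x)^2/14.4$ | $\psi(x)^2/14.4=0.9$ |
| $j(x)$ | $0.9\,\phi(x)$ | $5x^2/16$ | $\frac x4(1-e^{5x/8-3/2})$ |

We claim that

$$\mathbb E\big[(1+X/4)(e^{X'}-1)\mid X\big]\ge\mathbb E[\psi(X')-g(X')\mid X]-j(X).\tag{9}$$

If $X>x_0$, the integrand on the left is at least $\psi(X')+\frac X4(e^{X'}-1)$. Jensen's inequality and the hypothesis give (9).

If $X\le x_0$, the integrand is at least $\psi(X')+\frac X4\psi(X')$. The last product is negative in only two cases.

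- If $X<0<X'$, apply (8) with $s=\psi(X')/3.6$. This gives $\frac{|X|}4\psi(X')=0.9\,s|X|\le j(X)+g(X')$.
- If $X'<0<X$, then $\frac X4|\psi(X')|\le\frac5{16}X^2+\frac1{20}\psi(X')^2\le j(X)+g(X')$, again by (8).

This proves (9). Since $X$ and $X'$ have the same law and mean zero, it remains to show that

$$J(x):=\psi(x)-x-g(x)-j(x)\ge0.$$

For $x\le0$, $J$ vanishes identically. For $0<x\le x_0$, put $u=e^x-1$. Then

$$J'(x)=u\Big[1-\frac{1+u}{7.2}-\frac58\,\frac{\ln(1+u)}u\Big].$$

The bracket is concave in $u$, because $\ln(1+u)/u=\int_0^1(1+su)^{-1}ds$ is convex. It exceeds $0.23$ at $u=0$ and $0.09$ at $u=3.6$. So $J\ge0$ on this range.

For $x>x_0$, the tangent bound $e^{5x/8-3/2}\ge\sqrt e\,(5x/8-1)$ gives

$$J(x)=2.7+\frac x4\big(e^{5x/8-3/2}-5\big)\ge2.7+\frac{5\sqrt e}{32}x^2-\frac{5+\sqrt e}4x\ge2.7-\frac{(5+\sqrt e)^2}{10\sqrt e}.$$

The last fraction is less than $2.69$. ∎

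### Proof of Lemma 6

By Jensen's inequality for the probability measure with density $\nu$, it suffices to treat $p=4$.

Let $\xi=\rho*\nu$. Then $\xi>0$, $\langle\xi\rangle=1$ and $\nu=\theta\dot\xi+k*\xi$. Draw an initial state from the invariant measure and, independently, a time $U$ with density $k$. Since $\dot\xi e^{4(\xi-1)}$ is a derivative, invariance gives

$$\langle\nu e^{4(\xi-1)}\rangle=\langle(k*\xi)e^{4(\xi-1)}\rangle=\mathbb E\big[\xi(0)e^{4(\xi(U)-1)}\big].$$

By Lemma 4, for $u\ge0$,

$$\xi(u)\ge\int_0^\infty\rho(s+u)\nu(-s)\,ds\ge e^{-2u/\theta}\xi(0).$$

By the arithmetic-geometric mean inequality,

$$\mathbb Ee^{-2U/\theta}=\hat k(2/\theta)\ge\Big(1+\frac{2h}{3\theta}\Big)^{-3}\ge\Big(\frac67\Big)^3>\frac58.$$

Thus $X=4(\xi(0)-1)$ and $X'=4(\xi(U)-1)$ satisfy the hypotheses of Lemma 5. Its conclusion is $\mathbb E[\xi(0)e^{4(\xi(U)-1)}]\ge1$. ∎

### Proof of Theorem 1

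By Lemma 1, the $\omega$-limit set $\Omega$ of any trajectory is nonempty, compact and invariant. Equip it with an invariant probability measure, using (F1). On $\Omega$, define

$$\ell=\ln m,\qquad\nu=\sum_ie^{y_i-\ell}=1+\tau_s\dot\ell,\qquad f=\Pi L_{\tau_g}e^r,\qquad z=L_T\ln a.$$

Orbits in $\Omega$ are bounded on $\mathbb R$, and the filters commute. So (1) gives

$$r=L_{\tau_s}(y-\ell\mathbb 1),\qquad a=L_\tau f,\qquad\varepsilon y=-\Pi^\top(L_{\tau_g}z+c).$$

Set $v=L_{\tau_g}r-(\tau+T)\Pi^\top\dot z$. Then $L_{\tau_g}v=k*(y-\ell\mathbb 1)+\theta\dot y$, and Lemma 4 yields

$$\rho*L_{\tau_g}v_i=y_i-\ell+\theta\,\rho*\dot\ell=y_i-\ell+\frac\theta{\tau_s}(\rho*\nu-1).\tag{10}$$

Jensen's inequality, applied to $L_{\tau_g}$ and to each column of $\Pi$, gives

$$\sum_uf_ue^{-(\tau+T)\dot z_u}=\sum_i\big(L_{\tau_g}e^{r_i}\big)\sum_u\Pi_{ui}e^{-(\tau+T)\dot z_u}\ge\sum_ie^{v_i}.\tag{11}$$

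We now go around the loop:

$$
\begin{aligned}
1=\langle\nu\rangle&\ge\sum_i\langle e^{r_i}\rangle=\sum_u\langle f_u\rangle&&\text{by (4)}\\
&\ge\sum_u\langle f_ue^{-(\tau+T)\dot z_u}\rangle&&\text{by Lemma 3}\\
&\ge\sum_i\langle e^{v_i}\rangle&&\text{by (11)}\\
&\ge\big\langle\nu\,e^{(\theta/\tau_s)(\rho*\nu-1)}\big\rangle&&\text{by (4) and (10)}\\
&\ge1&&\text{by Lemma 6, since }\theta/\tau_s\ge4.
\end{aligned}
$$

Equality therefore holds in Lemma 3 for every $u$. By continuity, $\dot z=0$ on the support of the measure, which is an invariant set. Along any orbit in the support, $a=e^{z+T\dot z}$ is constant. So are $b,y,m,r,w$, each being a bounded response to a constant input.

Hence $\Omega$ contains the equilibrium. The equilibrium is exponentially stable by Lemma 2, so the trajectory converges to it. ∎

### Proof of Lemma 7

If $\dot x(0)=0$, then $\ddot x(0)>0$. So in all cases $\dot x>0$ just after time $0$. Let $t^*$ be the first positive zero of $\dot x$, or $\pi/\omega$ if there is none. On $[0,t^*]$ the function $x$ equals its running maximum, so

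$$F:=\ddot x+2\alpha\dot x+(\alpha^2+\omega^2)x\ge0.$$

Extend $x|_{[0,t^*]}$ to a $C^1$ function $\tilde x$ on $[0,\pi/\omega]$ by setting $F=0$ after $t^*$. The Green function $e^{-\alpha t}\sin(\omega t)/\omega$ is nonnegative on this interval. Variation of constants thus gives $\tilde x(\pi/\omega)\ge\gamma D$.

If $t^*=\pi/\omega$, we are done. Otherwise $\dot x(t^*)=0$ and $\ddot x(t^*)\le0$, which implies $x(t^*)\ge0$. The energy of the unforced oscillator does not increase, so $x(t^*)\ge|\tilde x(\pi/\omega)|\ge\gamma D$. ∎

### Proof of Lemma 8

Consider the trajectory up to the first time $t^*$ at which it meets the boundary of $\mathcal B$. Up to $O_\varepsilon(\delta)$, the background obeys (1) with $d=n=1$ and zero cost. The rest state of that system is exponentially stable, by Lemma 2 and the hypothesis on (5). By (F3), the background stays within $O_\varepsilon(\delta)$ of rest. In particular, $\ln m$ and $\dot m$ are $O_\varepsilon(\delta)$.

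The choice of $c$ gives

$$\tilde\tau_g\dot Y=-\varepsilon Y-\Pi^\top B-(\varepsilon\ln m+\tilde\tau_g\dot m/m)\mathbb 1.$$

Components $1,2,3$ of $\Pi^\top B$ equal $B_1,B_2,\Lambda^{-3/2}B_3$, up to $O(\eta\Lambda^{3/2})+O_\varepsilon(\delta)$. Also, up to $O_\varepsilon(\delta)$,

$$
\begin{aligned}
P_1&=\eta^K+(1-\eta)W_1+\eta^{-1}W_3,\\
P_2&=1+\eta^7W_1+\eta(1-\eta)W_2,\\
P_3&=1+\eta^{-1}W_2+\eta\Lambda^{-3/2}W_3.
\end{aligned}
$$

Since $W_2,W_3\le e$ and $\eta$ is smaller than any power of $\varepsilon$, Eq. (7) holds up to $t^*$ once $\delta$ is small.

Solving the first-order equations (6) inside $\mathcal B$ gives the following rule. It applies to each link in the chains $Y_i\to R_i\to\ln W_i$ and $\ln P_i\to\ln A_i\to B_i$.

> **(P)** While the input stays at least $\beta$, the output is at least $\beta-\varepsilon^2$ after a delay $O(\ln\Lambda)$. While the input stays at most $\beta$, where $\beta\ge-\Lambda^{3/2}$, the output is at most $\beta+\varepsilon^2$ after a delay $O(\Lambda^{3/2})=o(T)$.

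Suppose $t^*<\infty$. By (6) and (7), each of $A_i,B_i,Y_i,R_i,W_i$ is a weighted average of its initial value and its past inputs. These inputs respect the corresponding bounds of $\mathcal B$, except possibly the upper bound for $Y_1$. Hence $Y_1(t^*)=\Lambda^{3/2}$.

Since $\dot Y_1\le C\Lambda$ whenever $Y_1\ge0$, we had $Y_1\ge\Lambda^{3/2}/2$ throughout an interval of length $\Lambda^{1/2}/C$ ending at $t^*$. By (P), $B_1(t^*)\ge\Lambda^{3/2}/3$. Then $\dot Y_1(t^*)<0$, a contradiction. ∎

### Proof of Theorem 2

Eq. (5) can be written as

$$\varepsilon=-\tilde\tau_gs-\frac{\tau_ss\,\hat k(s)}{(1+\tau_ss)(1+\tau s)}.$$

On the imaginary axis, the imaginary part of the right side is a nonzero rational function of the frequency. So (5) has imaginary roots for only finitely many $\varepsilon$, and has none when $\varepsilon>0$ is small.

If (5) has a root with positive real part, item 1 follows from Lemma 2 and (F2). If $\tilde\tau_g\ge h$, then $\theta>h$, so this case does not occur and the equilibrium is exponentially stable.

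We may therefore assume that Lemma 8 applies. Among the initial states it allows, those with $Y_2<-\Lambda^{7/4}$ contain a nonempty open set. Both items follow by iterating the next claim.

*Claim. If $Y_2(t_0)\le-\Lambda^{7/4}$, the same inequality holds again at some time after $t_0+T$. In between, $W_1$ takes a value at most $1$ and a value at least $e^{9\Lambda}$.*

**Step 1: primitive 1 is suppressed.** Let $\Gamma=\Lambda^{9/10}$, and let $t_1\le\infty$ be the first time after $t_0$ at which $Y_2=-\Lambda-\Gamma$. From $T\dot Y_2\le-Y_2+1$ we get

$$t_1-t_0\ge T\big(\tfrac34\ln\Lambda-1\big).$$

Thus $t_1>t_*+2T$, where $t_*=t_0+\frac23T\ln\Lambda$.

From $t_0+o(T)$ until $t_1$, rule (P) gives $\eta^{-1}W_2\le e^{1-\Gamma}$ and $B_3=O(\varepsilon^2)$. So $T\dot Y_3=-Y_3+O(\varepsilon)$ there. As $Y_3\ge-3\Lambda^{3/2}$ always, we get $Y_3\ge-C\Lambda^{5/6}$ from $t_*$ until $t_1$.

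By (P), $B_1\ge\Lambda/2$ from $t_*+o(T)$ until $t_1$. Then (7) gives

$$Y_1\le-\Lambda^3/4\quad\text{from }t_*+T\text{ until }t_1.$$

Using (P) again, at time $t_*+2T$ we have $R_1,\ln W_1<-K\Lambda$ and $B_2=O(\varepsilon^2)$.

Let $t_2\le\infty$ be the first time after $t_*+2T$ at which $R_1=-K\Lambda$. Then $t_2\ge t_1$. From $t_*+2T$ until $t_2$,

$$W_1\le\eta^K,\qquad T\dot Y_2=-Y_2+O(\varepsilon).\tag{12}$$

In particular, $t_1$ is finite.

**Step 2: primitive 1 is released.** Inside $\mathcal B$ we have $T\dot Y_1\le-Y_1+(K+1)\Lambda^3$. So $Y_1\le-\Lambda^3/5$ on $[t_1,t_1+T/C]$, and $t_2\ge t_1+T/C$.

By (12), $Y_2\ge-\Lambda+\Gamma$ from $t_1+O(T\Gamma/\Lambda)$ until $t_2$. After the delay in (P), this gives $B_3\ge\Gamma-1$, and hence $T\dot Y_3\le-Y_3-\Lambda^{7/5}/2$. After a further time $O(T\Lambda^{-2/5})$, $Y_3$ is below $-(K+2)\Lambda$.

All these delays are $o(T)$, so they end before $t_2$. Applying (P) and (12), we find that from $t_1+o(T)$ until $t_2$,

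$$Y_3\le-(K+2)\Lambda,\qquad R_3,\ln W_3\le-(K+1)\Lambda,\qquad\ln A_1,B_1\le-K\Lambda+2.\tag{13}$$

On this interval $T\dot Y_1\ge-Y_1+\Lambda^3$, so $t_2$ is finite.

**Step 3: primitive 1 overshoots.** Consider the interval $[t_2,t_2+\pi/\omega]$. Since $|\dot Y_3|\le C\Lambda^{-1/2}$, the bounds on $R_3$ and $\ln W_3$ in (13) persist there.

Let $\bar R(t)=\max_{[t_2,t]}R_1\ge-K\Lambda$. Eqs. (6), (7), (12) and (13) give $\ln W_1\le\bar R$, and then $\ln P_1,\ln A_1,B_1\le\bar R+2$. As $\varepsilon Y_1\le\Lambda^{-1/2}$,

$$\tilde\tau_g(\tau_s\ddot R_1+\dot R_1)=\tilde\tau_g\dot Y_1\ge-\bar R-3.$$

Moreover, $\dot R_1(t_2)\ge0$ by the definition of $t_2$. Lemma 7 applies to $R_1+3$ with $D=K\Lambda-3$. Since $\gamma K=10$, there is a time $t_3$ in this interval with $R_1(t_3)\ge10\Lambda-6$.

**Step 4: the cycle restarts.** Inside $\mathcal B$ we have $|\dot R_1|\le C\Lambda^4$. So $R_1\ge10\Lambda-7$ on an interval of length $\Lambda^{-4}/C$ ending at $t_3$, and $W_1(t_3)\ge e^{9\Lambda}$.

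Since $\dot W_1\ge-W_1/\tau$, we have $W_1\ge e^{8\Lambda}$ on $[t_3,t_3+\tau\Lambda]$. By (P), $B_2\ge\Lambda/2$ on this interval after a delay $O(\ln\Lambda)$. Then $\tilde\tau_g\dot Y_2\le-\Lambda/3$ for as long as $Y_2\ge-\Lambda^{7/4}$.

Starting from $Y_2\le1$, the level $-\Lambda^{7/4}$ is reached within time $O(\Lambda^{3/4})$, which is before the interval ends. Finally, $W_1(t_2)\le1$ by (12). This proves the claim and the theorem. ∎
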